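\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\diag}{diag}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tN}{\widetilde{\mathcal{N}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Recovering open networks of infinite server queues with unbounded batch arrivals from a single occupancy distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
When customers arrive singly, the stationary occupancy distribution of an open network of infinite server queues reveals only the mean load of each queue. We show that with batch arrivals it can reveal the whole network. We consider connected networks of at least two queues, with Markovian routing and continuous, strictly increasing service time distribution functions of finite mean. Each queue receives its own Poisson stream of batches, whose sizes are unbounded and have finite moments of all orders. We prove that the stationary distribution always determines the routing matrix. Up to the unit of time, it also determines the arrival rates, the batch size distributions and every service time distribution if the network is feedforward, if the service time distributions are known to be analytic (for example, phase-type), or if they lie outside a meagre set. This can fail when one queue has bounded batches, or when only finitely many moments are finite. If service times are known to be exponential and the streams share a time-varying rate, the distribution at one instant also determines the history of that rate, up to a constant factor and the unit of time.

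\section{Introduction}

In an open network of infinite server queues with single Poisson arrivals, the queue lengths at a fixed time are independent Poisson variables \cite{harrison,massey}. The stationary distribution is insensitive: it depends on the routing and the service time distributions only through one number per queue. Batch arrivals, studied for a single queue by Shanbhag \cite{shanbhag}, destroy this structure. Mehra and Taylor \cite{mt} derived the probability generating function (PGF) of the occupancy distribution for networks with batch arrivals, with an ergodicity criterion and recurrence relations for the probabilities.

Applications pose the inverse problem. These networks describe malaria parasites within a host \cite{mehra} and RNA molecules within a cell \cite{gorin,gorin2}. The parameters are unknown, and the data often consist of many independent copies of the system, each seen once. At best, such data give the occupancy distribution at one instant. We ask how much of the network this distribution determines.

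Inference for infinite server queues usually follows one system over time, as in the work of Brown \cite{brown} and Goldenshluger \cite{gold} on service time distributions, and that of Gupta, Mandjes, Ravner and Wang \cite{gupta} on routing. The closest results for a single instant concern Ornstein--Uhlenbeck processes, which include the linear fluid networks of Kella and Whitt \cite{kella} with L\'evy input. Dettling et al.\ \cite{dettling} studied identification of the drift matrix from the stationary covariance. Recke and Hansen \cite{recke} proved that, for connected graphs and non-Gaussian input with independent coordinates, higher cumulants generically determine the drift matrix up to scale. We share their use of higher cumulants, an idea from independent component analysis \cite{comon}. Their setting corresponds to exponential service, where the cumulants satisfy linear equations in a finite-dimensional parameter. These equations are not available for general service times, and we know of no earlier result that recovers unknown routing, service time distributions and batch size distributions together from one occupancy distribution.

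Here, we give such a result. The model is set out in Section \ref{sec:model}: routing is Markovian, each batch enters at one queue, and service time distribution functions are continuous and strictly increasing, with finite means. In Section \ref{sec:local}, we separate the effect of the unknown batch sizes from that of the routes.

The main result is Theorem \ref{thm:main}, with Corollaries \ref{cor:cases} and \ref{cor:generic}. It concerns connected networks in which every queue receives batches of unbounded size, with all moments finite. The stationary distribution of such a network determines its routing matrix. It determines the entire network, up to the unit of time, unless an explicit coincidence occurs between two queues that can each be reached from the other. The coincidence is impossible for feedforward routing, for exponential service, and for generic service time distributions under any routing. It is harmless if the service time distributions are known to be analytic. We do not know whether it can ever cause a failure of uniqueness. Trees of known shape that are fed only at the root are treated in Theorem \ref{thm:single}.

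In Section \ref{sec:sharp}, we show that neither condition on the batch sizes can be dropped. In Section \ref{sec:history}, we recover a non-homogeneous arrival rate, up to scale, when service times are exponential.

\section{Model structure}\label{sec:model}

A \emph{network} $\cN$ consists of $J\ge2$ infinite server queues, such that
\begin{itemize}
\item Batches of size $n\ge1$ arrive at queue $i$ in a Poisson process of rate $\lambda(\tau)\alpha_i(n)$ on $(-\infty,0]$, independently for different $(i,n)$. We assume $\sum_n n\alpha_i(n)<\infty$, and allow $\alpha_i=0$.
\item The function $w(t)=\lambda(-t)$ is bounded, measurable, and positive for all small $t>0$. The network is \emph{homogeneous} if $w\equiv1$.
\item Service times at queue $j$ have a distribution function $G_j$ that is continuous and strictly increasing on $[0,\infty)$, with $G_j(0)=0$ and finite mean.
\item After service at $j$, a customer moves to $k$ with probability $p_{jk}$, and leaves with the remaining probability. The matrix $P=(p_{jk})$ has spectral radius less than one. We take $p_{jj}=0$, since consecutive services at one queue can be merged. All service times and routing decisions are independent of each other and of the arrivals.
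\end{itemize}
This is the model of \cite{mt} with Markovian routing and a batch distribution carried by the coordinate axes. The \emph{occupancy distribution} is the law of the vector $\mathbf N$ of queue lengths at time $0$. For a homogeneous network, it is the stationary distribution. It is unaffected by a \emph{change of time unit}, which replaces $\alpha_i$, $G_j(t)$ and $w(t)$ by $c\alpha_i$, $G_j(ct)$ and $w(ct)$ for some $c>0$.

The routing graph has an edge $j\to k$ when $p_{jk}>0$. The network is \emph{connected} if this graph is connected when directions are ignored, and \emph{feedforward} if it has no directed cycle. Let $R(i)$ be the set of queues that can be reached from $i$, including $i$. We call $i$ \emph{terminal} if $R(i)=\{i\}$.

Let $q^i_k(t)$ be the probability that a customer is in queue $k$ a time $t$ after entering at $i$. With $e_i$ the $i$th unit vector, the row vectors $q^i(t)$ satisfy
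\begin{align}
q^i(t)=(1-G_i(t))e_i+\sum_j p_{ij}\int_0^t q^j(t-s)\,dG_i(s). \label{eq:renewal}
\end{align}
We write
\begin{align*}
r_i(t)=\sum_k q^i_k(t),\qquad \theta^i(t)=q^i(t)/r_i(t),
\end{align*}
so that $\theta^i$ is a curve in the probability simplex $\Delta$, starting at the vertex $e_i$. By our assumptions, $q^i$ is continuous, and $r_i$ is integrable and decreases strictly from $1$ to $0$. For $t>0$, we have $q^i_k(t)>0$ if and only if $k\in R(i)$.

Finally, set
\begin{align*}
\psi_i(x)=\sum_{n\ge1}\alpha_i(n)\big[1-(1-x)^n\big],\qquad a_{i,m}=\sum_{n\ge1}n(n-1)\cdots(n-m+1)\,\alpha_i(n).
\end{align*}
The network has \emph{finite moments} if every $a_{i,m}$ is finite. Queue $i$ has \emph{unbounded batches} if $\alpha_i(n)>0$ for infinitely many $n$, that is, if $a_{i,m}>0$ for all $m$. Poisson, geometric, negative binomial and logarithmic batch sizes satisfy both conditions.

\section{Separating the routes from the batch sizes}\label{sec:local}

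Throughout this section, $\cN$ has finite moments, and $\tN$ is any network with the same occupancy distribution. Quantities belonging to $\tN$ carry a tilde.

By Theorem 3.1 of \cite{mt}, with the starting time sent to $-\infty$,
\begin{align}
\EX\Big[\prod_k(1-u_k)^{N_k}\Big]=\exp\Big\{-\sum_i\int_0^\infty w(t)\,\psi_i\big(q^i(t)\cdot u\big)\,dt\Big\},\qquad u\in[0,1]^J. \label{eq:pgf}
\end{align}
Replace $u$ by $xu$, differentiate the exponent $m$ times in $x$, and let $x\downarrow0$. By monotone convergence, the occupancy distribution determines $\sum_i a_{i,m}\int w\,(q^i\cdot u)^m\,dt\in[0,\infty]$. Hence $\tN$ also has finite moments, and
\begin{align}
\sum_i a_{i,m}\int_0^\infty w\,h(q^i)\,dt=\sum_i\tilde a_{i,m}\int_0^\infty\tilde w\,h(\tilde q^i)\,dt \label{eq:cumulant}
\end{align}
for every homogeneous polynomial $h$ of degree $m\ge1$. Each order $m$ gives finitely many equations and brings in new unknown coefficients. Our first task is to link the different orders.

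Let $\cM$ be the space of signed Radon measures $\sigma$ on $(0,1]$ with $\int r\,|\sigma|(dr)<\infty$. It is an algebra under multiplicative convolution, which we denote by $\star$. The transform $\sigma[s]=\int r^s\sigma(dr)$ is bounded and analytic for $\operatorname{Re}s>1$, determines $\sigma$, and satisfies $(\rho\star\sigma)[s]=\rho[s]\sigma[s]$. Let $\tp\sigma$ be the largest point in the support of $\sigma$, with $\tp0=0$. Call a set $E$ of positive integers \emph{thin} if $\sum_{m\in E}1/m<\infty$. We use three classical results.
\begin{itemize}
\item[(T1)] \emph{Blaschke's condition} \cite{levin}. The integer zeros of a non-zero bounded analytic function on $\operatorname{Re}s>1$ form a thin set.
\item[(T2)] \emph{Titchmarsh's theorem} \cite{titchmarsh}. For signed Radon measures on $[0,\infty)$, the infima of the supports add under ordinary convolution. Consequently $\tp(\rho\star\sigma)=\tp\rho\cdot\tp\sigma$.
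\item[(T3)] \emph{The theorem on bounded moments} \cite{mrn}. If $y>0$ and $|\sigma[m]|\le Cy^m$ for all $m$ in a set that is not thin, then $\tp\sigma\le y$.
\end{itemize}
The last two are usually stated for densities. The versions for measures follow by passing to distribution functions and integrating by parts.

For a bounded Borel function $f$ on $\Delta$, let $\mu_i^f\in\cM$ be the image of $w(t)f(\theta^i(t))\,dt$ under $r_i$, so that
\begin{align*}
\mu_i^f[s]=\int_0^\infty w(t)f(\theta^i(t))\,r_i(t)^s\,dt.
\end{align*}
We write $\mu_i^B$ when $f$ is the indicator of $B$. A \emph{relation} is a vector $(\rho_1,\dots,\rho_J,\tilde\rho_1,\dots,\tilde\rho_J)\in\cM^{2J}$ such that
\begin{align*}
\sum_i\rho_i\star\mu_i^B=\sum_i\tilde\rho_i\star\tilde\mu_i^B\quad\text{for all Borel sets }B\subseteq\Delta.
\end{align*}
The next lemma uses (T1) in the same way as the standard proof of M\"untz's theorem.

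\begin{lemma}\label{lem:lift}
There is a thin set $E$ such that, for each $m\notin E$, some relation satisfies $\rho_i[m]=a_{i,m}$ and $\tilde\rho_i[m]=\tilde a_{i,m}$ for all $i$. In particular,
\begin{align}
\sum_i a_{i,m}\,\mu_i^B[m]=\sum_i\tilde a_{i,m}\,\tilde\mu_i^B[m]\quad\text{for all }m\notin E\text{ and all Borel sets }B\subseteq\Delta. \label{eq:lift}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathbf a_m=(a_{1,m},\dots,a_{J,m},\tilde a_{1,m},\dots,\tilde a_{J,m})$. For each real polynomial $f$, form the row
\begin{align*}
v_f(s)=\big(\mu_1^f[s],\dots,\mu_J^f[s],-\tilde\mu_1^f[s],\dots,-\tilde\mu_J^f[s]\big).
\end{align*}
Put $|x|=\sum_kx_k$. If $m\ge\deg f$, then $|x|^mf(x/|x|)$ is a homogeneous polynomial of degree $m$, so (\ref{eq:cumulant}) gives $v_f(m)\cdot\mathbf a_m=0$.

Consider the matrix with all the rows $v_f$. Let $D(s)$ be a minor of largest size $d\ge1$ that does not vanish identically. Denote its rows by $f_1,\dots,f_d$ and its set of columns by $S$. For a column $\ell\notin S$ and any polynomial $f$, the minor with rows $f_1,\dots,f_d,f$ and columns $S\cup\{\ell\}$ vanishes. Expanding it along the last row gives
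\begin{align}
v_f(s)\cdot\rho^{(\ell)}[s]=0, \label{eq:minor}
\end{align}
where $\rho^{(\ell)}\in\cM^{2J}$ does not depend on $f$. Here we use the fact that minors are transforms of elements of $\cM$. Among the columns outside $S$, the vector $\rho^{(\ell)}[s]$ has entry $\pm D(s)$ in column $\ell$ and zeros elsewhere.

For fixed real $s>1$, the left side of (\ref{eq:minor}) is the integral of $f$ against a finite signed measure on $\Delta$. This measure annihilates all polynomials, so it is zero. Thus each $\rho^{(\ell)}$ is a relation.

Let $E$ consist of $1$, the integers below $\max_l\deg f_l$, and the integer zeros of $D$. It is thin by (T1). For $m\notin E$, the rows $v_{f_1}(m),\dots,v_{f_d}(m)$ are independent. Their common kernel is therefore spanned by the $2J-d$ independent vectors $\rho^{(\ell)}[m]$, and it contains $\mathbf a_m$. The claim follows because relations form a real vector space.
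\end{proof}

The curves $\theta^i$ may overlap. However, a curve can be very close to the vertex $e_k$ only just after leaving it, or when $r_i$ is very small. This allows us to isolate the start of the curve $q^k$.

\begin{theorem}{(Identification at short times.)}\label{thm:local}
Suppose that queue $k$ has unbounded batches in $\cN$. Then the $k$th rows of $P$ and $\tilde P$ agree. If $k$ is not terminal, there is $c_k>0$ such that
\begin{enumerate}
\item[(i)] $\tilde a_{k,m}=c_ka_{k,m}$ for all $m\notin E$;
\item[(ii)] $\tilde q^k(t)=q^k(\chi(t))$ for all small $t$, where $\chi=r_k^{-1}\circ\tilde r_k$;
\item[(iii)] if both networks are homogeneous, then $\chi(t)=c_kt$ for all small $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $B=\{e_k\}$, the measure $\mu_i^B$ is non-zero exactly when $i=k$ and $k$ is terminal. So if $k$ is terminal in $\cN$, then (\ref{eq:lift}) shows that it is terminal in $\tN$, and both rows are zero. Assume from now on that $k$ is not terminal in $\cN$. Since $a_{k,m}>0$, Lemma \ref{lem:lift} provides a relation with $\rho_k\ne0$.

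Let $B_\epsilon=\{\theta\in\Delta:0<1-\theta_k<\epsilon\}$ and $0<\delta<1/2$. For all sufficiently small $\epsilon$, in either network,
\begin{align}
\theta^i(t)\in B_\epsilon\quad\Longrightarrow\quad r_i(t)<\delta,\quad\text{or}\quad i=k\text{ and }r_k(t)>1-\delta. \label{eq:isolate}
\end{align}
Indeed, for $i\ne k$, the points $\theta^i(t)$ with $r_i(t)\ge\delta$ form a compact set that omits $e_k$. If $k$ is not terminal, so do the points $\theta^k(t)$ with $\delta\le r_k(t)\le1-\delta$. If $k$ is terminal, its curve never enters $B_\epsilon$. It follows that every relation satisfies
\begin{align}
\rho_k\star\mu_k^B=\tilde\rho_k\star\tilde\mu_k^B\quad\text{on }(\delta,1],\qquad B\subseteq B_\epsilon. \label{eq:window}
\end{align}

Let $\sigma_\epsilon$ and $\tilde\sigma_\epsilon$ be the restrictions of $\mu_k^{B_\epsilon}$ and $\tilde\mu_k^{B_\epsilon}$ to $(1/2,1]$, with masses $x_\epsilon$ and $\tilde x_\epsilon$. We have $x_\epsilon>0$ and $\tp\sigma_\epsilon=1$. By (\ref{eq:isolate}) and (\ref{eq:window}),
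\begin{align}
\rho_k\star\sigma_\epsilon=\tilde\rho_k\star\tilde\sigma_\epsilon\quad\text{on }(\delta,1]. \label{eq:window2}
\end{align}
Choose a sequence $\epsilon\to0$ along which $x_\epsilon/(x_\epsilon+\tilde x_\epsilon)$ has a limit $x$. This choice does not involve the relation. After division by $x_\epsilon+\tilde x_\epsilon$, the measures $\sigma_\epsilon$ and $\tilde\sigma_\epsilon$ converge weakly, by (\ref{eq:isolate}), to point masses of sizes $x$ and $1-x$ at $1$. Test (\ref{eq:window2}) against continuous functions of compact support in $(0,1]$. Since $\delta$ is arbitrary, we obtain
\begin{align*}
x\rho_k=(1-x)\tilde\rho_k\quad\text{for every relation}.
\end{align*}

Now fix a relation with $\rho_k\ne0$, take $\delta<\frac12\tp\rho_k$, and fix a corresponding $\epsilon$. Clearly $x\ne1$. If $x=0$, then $\tilde\rho_k=0$, and (\ref{eq:window2}) gives $\tp(\rho_k\star\sigma_\epsilon)\le\delta$, contrary to (T2). Hence $0<x<1$. In particular, $k$ is not terminal in $\tN$. With $c_k=x/(1-x)$, every relation has $\tilde\rho_k=c_k\rho_k$, and Lemma \ref{lem:lift} gives (i).

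By (\ref{eq:window}) and (T2), $\tp(\mu_k^B-c_k\tilde\mu_k^B)<1/2$ for all $B\subseteq B_\epsilon$. Choose $r_0\in(1/2,1)$ such that $\theta^k(t)\in B_\epsilon$ and $w(t)>0$ whenever $r_0<r_k(t)<1$, and likewise in $\tN$. Then
\begin{align}
\mu_k^B=c_k\tilde\mu_k^B\quad\text{on }(r_0,1]\text{ for all Borel sets }B\subseteq\Delta. \label{eq:arcs}
\end{align}
In other words, the image of $w\,dt$ under $q^k$ and the image of $c_k\tilde w\,dt$ under $\tilde q^k$ agree where the coordinate sum exceeds $r_0$. Comparing their supports gives (ii). In the homogeneous case, comparing the masses of $(\tilde r_k(t),1]$ in (\ref{eq:arcs}), with $B=\Delta$, gives (iii).

Finally, the probability that a customer entering at $k$ completes two services by time $t$ is at most $G_k(t)\max_jG_j(t)=o(G_k(t))$ as $t\downarrow0$. Therefore
\begin{align*}
p_{kj}=\lim_{t\downarrow0}\frac{q^k_j(t)}{1-q^k_k(t)},\qquad j\ne k,
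\end{align*}
and (ii) gives $\tilde p_{kj}=p_{kj}$.
\end{proof}

\section{Identifiability from the stationary distribution}\label{sec:main}

In this section all networks are homogeneous. We first show how the service time distributions, and then the batch sizes, can be recovered once the curves $q^i$ are known.

\begin{lemma}\label{lem:flow}
Suppose that two networks have the same routing matrix, and let $T>0$. Then $q^i=\tilde q^i$ on $[0,T]$ if and only if $G_k=\tilde G_k$ on $[0,T]$ for every $k\in R(i)$.
\end{lemma}

\begin{proof}
Sufficiency is clear. For a customer entering at $i$ at time $0$, let $A_k(t)$ and $D_k(t)$ be the expected numbers of arrivals to and departures from $k$ during $[0,t]$. Then $A=e_i+DP$ and $q^i=A-D$, so $D=(e_i-q^i)(I-P)^{-1}$. If $q^i=\tilde q^i$ on $[0,T]$, the networks therefore have the same $A$ and $D$ there. Since $D_k=G_k*dA_k$, we have $(G_k-\tilde G_k)*dA_k=0$ on $[0,T]$. For $k\in R(i)$, the support of $dA_k$ contains $0$, and (T2) applies.
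\end{proof}

\begin{lemma}\label{lem:batch}
If two networks with finite moments have the same routing matrix, service time distributions and stationary distribution, then $\alpha_i=\tilde\alpha_i$ for all $i$.
\end{lemma}

\begin{proof}
\emph{The moments agree.} By (\ref{eq:cumulant}), it suffices to show that, for each $m\ge1$, the polynomials
\begin{align*}
h_i(u)=\int_0^\infty(q^i(t)\cdot u)^m\,dt,\qquad i=1,\dots,J,
\end{align*}
are linearly independent. For $m=1$, their coefficient matrix is $(I-P)^{-1}$ times the diagonal matrix of mean service times, which is invertible.

Let $m\ge2$, and let $u\in\Delta$ have $u_i=0$. By (\ref{eq:renewal}), $q^i\cdot u=F*dG_i$, where $F=\sum_jp_{ij}\,q^j\cdot u$ is extended by zero to negative times. Minkowski's inequality gives $\|F\|_m^m\le\max_jh_j(u)$. If $F\ne0$, its translates are distinct, so strict convexity gives $\|F*dG_i\|_m<\|F\|_m$. Whether or not $F=0$, we conclude that
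\begin{align}
h_i(u)<\max_jh_j(u)\quad\text{whenever }u\in\Delta\text{ and }u_i=0. \label{eq:max}
\end{align}

Suppose that $\sum_i\gamma_ih_i=0$ with $\gamma\ne0$. We may assume that $\sum_i\gamma_i\ge0$, so $S=\{i:\gamma_i>0\}$ is non-empty. On the face of $\Delta$ spanned by $S$, let $C_j$ be the closed set on which $h_j=\max_lh_l$. By (\ref{eq:max}), each point $u$ of the face lies in some $C_j$ with $u_j>0$. The Knaster--Kuratowski--Mazurkiewicz lemma \cite{kkm} states that closed sets $C_j$, $j\in S$, with this property have a common point $u$. At that point,
\begin{align*}
\sum_i\gamma_ih_i(u)\ \ge\ \Big(\sum_i\gamma_i\Big)\max_lh_l(u)\ \ge\ 0.
\end{align*}
The first inequality is strict if some $\gamma_i<0$, by (\ref{eq:max}), and the second is strict otherwise. This contradiction shows that $a_{i,m}=\tilde a_{i,m}$ for all $i$ and $m$.

\emph{The distributions agree.} Moments need not determine a distribution, so a further argument is required. Let $\phi_i=\psi_i-\tilde\psi_i$ on $[0,1]$, and $\phi_i=0$ on $(1,\infty)$. By Taylor's theorem, $\phi_i(x)=O(x^m)$ as $x\downarrow0$ for every $m$. Define
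\begin{align*}
H_i(s)=\int_0^1\phi_i(x)x^{-s-1}\,dx,\qquad M_{ik}(s)=\int_0^\infty q^i_k(t)^s\,dt.
\end{align*}
Then $H_i$ is entire and bounded on $\operatorname{Re}s\le2$, while $M_{ik}$ is bounded and analytic on $\operatorname{Re}s>1$. By Fubini's theorem,
\begin{align*}
\sum_iH_i(s)M_{ik}(s)=\int_0^\infty x^{-s-1}\Big(\sum_i\int_0^\infty\phi_i\big(xq^i_k(t)\big)\,dt\Big)dx.
\end{align*}
The bracket vanishes for $x\le1$, by (\ref{eq:pgf}) with $u=xe_k$, and is $O(x)$ for $x>1$. The left side is therefore bounded on $\operatorname{Re}s\ge2$. As $m\to\infty$, $M_{ik}(m)^{1/m}\to\max_tq^i_k(t)$, which equals $1$ if $i=k$ and is less than $1$ otherwise. Hence $\det M\not\equiv0$. By Cramer's rule, $H_i$ is a ratio of bounded analytic functions on $\operatorname{Re}s>2$.

Krein's theorem \cite{levin} states that an entire function which is such a ratio on each of two complementary half-planes has exponential type. On the imaginary axis, $H_i$ is the Fourier transform of the square-integrable function $v\mapsto\phi_i(e^{-v})$. By the Paley--Wiener theorem, this function has compact support. Thus $\psi_i=\tilde\psi_i$ on an interval. Both are power series in $1-x$, so $\alpha_i=\tilde\alpha_i$.
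\end{proof}

To state the main theorem, we need to compare the batch sizes at different queues. The thin sets form a proper ideal, so we can fix, once and for all, an ultrafilter $\cU$ on the positive integers that contains no thin set. When all queues have unbounded batches, let
\begin{align*}
b_{ij}=\lim_{\cU}\,(a_{j,m}/a_{i,m})^{1/m}\in[0,\infty].
\end{align*}
This is the ordinary limit whenever that exists. For example, $b_{ij}=1$ if queues $i$ and $j$ have the same batch size distribution.

\begin{theorem}{(Identification of the network.)}\label{thm:main}
Let $\cN$ be a connected homogeneous network with finite moments and unbounded batches at every queue. Let $\tN$ be any homogeneous network with the same stationary distribution. Then $\tilde P=P$ and, after a change of time unit in $\tN$, we have $\tilde G_j=G_j$ near $0$ for every $j$. Moreover, the two networks then coincide, unless
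\begin{align}
q^i(T)=b_{ij}\,q^j(T)\quad\text{for some }T>0\text{ and }i\ne j\text{ with }R(i)=R(j)\text{ and }0<b_{ij}<\infty. \label{eq:tie}
\end{align}
\end{theorem}

\begin{proof}
Theorem \ref{thm:local} gives $\tilde P=P$. For non-terminal $i$, it also gives $\tilde q^i(t)=q^i(c_it)$ for small $t$. By Lemma \ref{lem:flow}, $\tilde G_k(t)=G_k(c_it)$ for small $t$ and all $k\in R(i)$. Since $\cN$ is connected and $J\ge2$, every $k$ lies in $R(i)$ for some non-terminal $i$. As $G_k$ is strictly increasing, the constant in this identity is determined by $k$. It is the same at both ends of each edge, and hence the same for all $k$. We change the time unit in $\tN$ to make it $1$, and apply Section \ref{sec:local} to the new pair of networks. Now $c_i=1$ for every non-terminal $i$.

Let $T_i=\sup\{t:q^i=\tilde q^i\text{ on }[0,t]\}>0$, and let $S$ be the set of non-terminal $i$ with $T_i<\infty$. If $S$ is empty, the networks coincide by Lemmas \ref{lem:flow} and \ref{lem:batch}. We assume that $S$ is non-empty and derive (\ref{eq:tie}).

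Write $\nu_j^B=\mu_j^B-\tilde\mu_j^B$ and $x_j=r_j(T_j)$. Only times after $T_j$ contribute to $\nu_j^B$, so $\tp\nu_j^B\le x_j$. If $B$ contains no vertex of $\Delta$, terminal queues do not contribute to (\ref{eq:lift}). Theorem \ref{thm:local}(i) then gives
\begin{align}
\sum_{j\in S}a_{j,m}\,\nu_j^B[m]=0,\qquad m\notin E. \label{eq:diff}
\end{align}
Some $i\in S$ maximises $a_{i,m}x_i^m$ over $S$ for all $m$ in a set belonging to $\cU$. For this $i$, we have $b_{ij}x_j\le x_i$ for all $j\in S$.

Suppose that $q^i(T_i)\ne b_{ij}q^j(T_j)$ for every $j\in S\setminus\{i\}$. Then each such $j$ satisfies $b_{ij}x_j<x_i$ or $\theta^j(T_j)\ne\theta^i(T_i)$. The point $\theta^i(T_i)$ is not a vertex. Choose a closed neighbourhood $V$ of it that contains no vertex, and none of the points $\theta^j(T_j)$ that differ from it.

If $\theta^j(T_j)\notin V$, both $\theta^j$ and $\tilde\theta^j$ stay outside $V$ for some time after $T_j$. Since $r_j$ and $\tilde r_j$ decrease strictly, there is then $y_j\in(0,x_j)$ with $\tp\nu_j^B\le y_j$ for all $B\subseteq V$. For the other $j\in S\setminus\{i\}$, set $y_j=x_j$. In both cases $b_{ij}y_j<x_i$ and $|\nu_j^B[m]|\le Cy_j^m$ for a constant $C$.

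Choose $y\in(0,x_i)$ larger than all these products $b_{ij}y_j$. Dividing (\ref{eq:diff}) by $a_{i,m}$ gives
\begin{align*}
|\nu_i^B[m]|\le CJy^m,\qquad B\subseteq V,
\end{align*}
for all $m$ in a set belonging to $\cU$. That set is not thin, so (T3) shows that $\mu_i^B=\tilde\mu_i^B$ on $(y,1]$ for all $B\subseteq V$. Both $\theta^i$ and $\tilde\theta^i$ stay in $V$ for some time after $T_i$. After increasing $y<x_i$, the equality therefore holds for all $B\subseteq\Delta$. As in the argument following (\ref{eq:arcs}), $q^i=\tilde q^i$ for as long as $r_i>y$. This contradicts the definition of $T_i$.

Hence $q^i(T_i)=b_{ij}q^j(T_j)$ for some $j\in S\setminus\{i\}$, and necessarily $0<b_{ij}<\infty$. Comparing the positive coordinates gives $R(i)=R(j)$. Lemma \ref{lem:flow} then gives $T_i=T_j$, which proves (\ref{eq:tie}).
\end{proof}

Condition (\ref{eq:tie}) involves $\cN$ alone, and it can often be excluded or bypassed.

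\begin{corollary}\label{cor:cases}
In the setting of Theorem \ref{thm:main}, the two networks coincide up to a change of time unit in each of the following cases:
\begin{enumerate}
\item[(a)] $\cN$ is feedforward;
\item[(b)] the service times in $\cN$ are exponential;
\item[(c)] the service time distribution functions in both networks are real analytic on $(0,\infty)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), $R(i)\ne R(j)$ for $i\ne j$. In case (b), the vectors $q^i(T)$ are the rows of a matrix exponential, so they are linearly independent. In case (c), agreement near $0$ implies $\tilde G_j=G_j$ everywhere, and Lemma \ref{lem:batch} applies.
\end{proof}

Case (c) allows arbitrary feedback. It covers phase-type distributions of unknown order, and finite mixtures of gamma, Weibull and lognormal distributions.

We next show that (\ref{eq:tie}) is exceptional for every routing matrix. Let $\mathcal G$ be the set of continuous distribution functions on $[0,\infty)$ with $G(0)=0$ and finite mean. It is complete under the metric $\|G-H\|_\infty+\|G-H\|_1$, and its strictly increasing members form a dense $G_\delta$ subset.

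\begin{corollary}\label{cor:generic}
Fix a connected routing matrix, and batch arrival rates with finite moments and unbounded batches at every queue. For all $(G_1,\dots,G_J)$ outside a meagre subset of $\mathcal G^J$, the stationary distribution determines the network among all homogeneous networks, up to a change of time unit.
\end{corollary}

\begin{proof}
Fix $i\ne j$ with $0<b_{ij}<\infty$ and an integer $L\ge1$, and put $F=q^i-b_{ij}q^j$. It suffices to show that the service time distributions for which $F$ has no zero on $[0,L]$ form a dense open set.

The function $q^i_k$ is a weighted sum, over routes from $i$ to $k$, of differences of convolutions of the $G_l$. The total weight of routes of length $n$ decays geometrically in $n$. Hence $F$ depends continuously on $(G_1,\dots,G_J)$ in the uniform norm, and the set is open.

For density, we may start from distributions with continuous positive densities on $[0,\infty)$. The matrix $Q(t)$ with rows $q^l(t)$ is then continuously differentiable. Replace $G_l$ by $G_l+z\xi$, where $\xi$ is smooth with compact support in $(0,\infty)$ and $z$ is small. Let $g$ be the diagonal matrix of densities and let $\Pi_l=e_l^\top e_l$. By (\ref{eq:renewal}) and an integration by parts, $Y=\partial_zQ|_{z=0}$ satisfies
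\begin{align*}
Y=\xi\,\Pi_l(P-I)+\Pi_lP\,(\xi*Q')+(gP)*Y.
\end{align*}
The resolvent kernel of this Volterra equation is bounded on $[0,L]$. Therefore $Y=\xi\,\Pi_l(P-I)+O(\|\xi\|_1)$ uniformly on $[0,L]$.

Let $t_0\le L$ be a zero of $F$. Since $F(0)\ne0$, we have $t_0>0$. Take for $\xi$ a narrow bump of height one at $t_0$. Perturbing $G_i$ or $G_j$ then gives derivatives of $F(t_0)$ close to $e_i(P-I)$ or $-b_{ij}e_j(P-I)$, respectively. These vectors are linearly independent.

By compactness, finitely many bumps give a continuously differentiable family $F(t,z)$, $z\in\mathbb R^n$, whose derivative in $z$ has rank at least two at every zero with $t\le L$ and $z$ small. By the implicit function theorem, these zeros lie in countably many submanifolds of $\mathbb R^{n+1}$ of dimension $n-1$. Their projection onto the $z$ coordinates has Lebesgue measure zero. Thus there are arbitrarily small $z$ for which $F(\cdot,z)$ has no zero on $[0,L]$.
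\end{proof}

\subsection{Networks with a single entry point}

In many applications, batches enter at only one queue. Some knowledge of the routing then takes the place of the missing arrival streams.

\begin{theorem}\label{thm:single}
Let $\cN$ and $\tN$ be homogeneous networks with the same stationary distribution, both receiving batches only at queue $1$. Suppose that $\cN$ has finite moments, unbounded batches at queue $1$, and $R(1)=\{1,\dots,J\}$. If $\tilde P=P$, or if the two routing graphs are the same tree directed away from queue $1$, then the networks coincide up to a change of time unit.
\end{theorem}

\begin{proof}
By (\ref{eq:lift}) and Theorem \ref{thm:local}(i), $\mu_1^B[m]=c_1\tilde\mu_1^B[m]$ for all $m\notin E$. By (T1), $\mu_1^B=c_1\tilde\mu_1^B$ for all $B$. Hence $\tilde q^1(t)=q^1(c_1t)$ for all $t$, and we may take $c_1=1$. If $\tilde P=P$, Lemmas \ref{lem:flow} and \ref{lem:batch} complete the proof.

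For a tree, we use the notation of Lemma \ref{lem:flow}. At the root, $D_1=G_1=1-q^1_1$. If $k$ is a child of $j$, then $q^1_k=p_{jk}(1-G_k)*dD_j$. By (T2), $q^1_k$ and $D_j$ determine $p_{jk}(1-G_k)$, whose value at $0$ is $p_{jk}$. They therefore determine $p_{jk}$, $G_k$ and $D_k$. By induction, the routing matrices and service time distributions agree, and Lemma \ref{lem:batch} applies.
\end{proof}

For instance, the nascent and mature RNA of a gene that is transcribed in bursts are modelled by two queues in tandem \cite{gorin,gorin2}. Under the assumptions of Theorem \ref{thm:single}, their joint stationary distribution determines the distributions of the burst size, the splicing time and the degradation time, up to the unit of time. None of the three needs a parametric form.

\section{The conditions on the batch sizes}\label{sec:sharp}

Both conditions on the batch sizes are needed, even for two queues in tandem.

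\begin{theorem}\label{thm:sharp}
Let $J=2$, $p_{12}=1$ and $p_{21}=0$, and let $K\ge1$ be an integer. In each of the following cases, there are two homogeneous networks with the same batch arrival rates and stationary distribution that are not related by a change of time unit:
\begin{enumerate}
\item[(a)] for any batch arrival rates such that batches at queue $1$ have size at most $K$;
\item[(b)] for certain batch arrival rates such that both queues have unbounded batches with finite $K$th moment.
\end{enumerate}
\end{theorem}

\begin{proof}
We perturb the network with $G_1(t)=1-e^{-2t}$ and $G_2(t)=1-e^{-t}$, for which $q^1(t)=(e^{-2t},\,2e^{-t}-2e^{-2t})$. The parameter $\xi$ ranges over a small sphere in a finite-dimensional space of smooth functions supported in $[1,2]$. In each case we construct distinct networks, one for each $\xi$, that leave $G_1$ unchanged on $[0,1]$. No two are then related by a change of time unit. The stationary distribution will depend on $\xi$ only through a fixed finite number of continuous functions. If the dimension of the sphere is large enough, the Borsuk--Ulam theorem gives a pair $\pm\xi$ at which all these functions agree.

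For (a), replace $G_1$ by $G_1+\xi$. The function $\psi_1$ is a polynomial of degree at most $K$. So (\ref{eq:pgf}) depends on $\xi$ only through the integrals of the monomials of degrees $1,\dots,K$ in $q^1$.

For (b), let $\gamma=K+\frac12$. At both queues, take $\alpha_i(n)=|\binom{\gamma}{n}|$ for $n>K$, and zero otherwise. These rates are of order $n^{-\gamma-1}$, so the $K$th moment is finite. The numbers $(-1)^n\binom{\gamma}{n}$ have constant sign for $n>K$. Hence $\psi_i(x)$ is the sum of $\pm x^\gamma$ and a polynomial of degree at most $K$ that vanishes at $0$. Define
\begin{align*}
q^\xi(t)=(1+\xi'(t))^{1/\gamma}\,q^1(t+\xi(t)).
\end{align*}
By a change of variables, $\int(q^\xi\cdot u)^\gamma\,dt$ does not depend on $\xi$. The curves $q^\xi$ are distinct, since $q^\xi_2(t)/q^\xi_1(t)=2e^{t+\xi(t)}-2$.

It remains to realise $q^\xi$ in a tandem network. For small $\xi$, the function $1-q^\xi_1$ is a distribution function with a positive density $g$, and $g(0)=2$. We need a tail function $V$ for queue $2$ such that $g*V=q^\xi_2$. Both sides vanish at $0$, so applying $d/dt+2$ gives the equivalent equation
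\begin{align*}
2V+h*V=2e^{-t}+k,\qquad h=g'+2g,\qquad k=(q^\xi_2)'+2q^\xi_2-2e^{-t}.
\end{align*}
The functions $h$ and $k$ are supported in $[1,2]$, and tend to zero with their derivatives as $\xi\to0$. The solution of this Volterra equation satisfies $V(0)=1$ and $2V'+h*V'=-2e^{-t}+k'-h$. In the norm $\sup_te^t|f(t)|$, the Neumann series shows that $V$ and $V'$ depend continuously on $\xi$, and are close to $e^{-t}$ and $-e^{-t}$. Thus $1-V$ is an admissible service time distribution function.

For the resulting network, (\ref{eq:pgf}) depends on $\xi$ only through the integrals of $V^\gamma$, of $V,\dots,V^K$, and of the monomials of degrees $1,\dots,K$ in $q^\xi$.
\end{proof}

Some restriction on the general model of \cite{mt} is also unavoidable. The distribution (\ref{eq:pgf}) is compound Poisson. It is therefore also the stationary distribution of $J$ parallel queues with unit service times, fed by suitable multivariate batches.

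\section{Non-homogeneous arrivals}\label{sec:history}

We now allow the arrival rate $\lambda$ to be an unknown function. Suppose that service at queue $j$ is exponential with rate $\eta_j$. Then $q^i(t)=e_i\exp(t\Lambda)$, where the invertible matrix $\Lambda=\diag(\eta_j)(P-I)$ encodes both the service rates and the routing.

\begin{theorem}{(Identification of the arrival history.)}\label{thm:history}
Let $\cN$ and $\tN$ be networks with exponential service times and the same occupancy distribution at time $0$. Suppose that $\cN$ has finite moments, and that either
\begin{enumerate}
\item[(a)] $\cN$ is connected and has unbounded batches at every queue; or
\item[(b)] some queue $k$ of $\cN$ has unbounded batches, and the functions $q^k_1,\dots,q^k_J$ are linearly independent.
\end{enumerate}
Then there are $c,C>0$ such that $\tilde\Lambda=c\Lambda$ and $\tilde\lambda(\tau)=C\lambda(c\tau)$ for almost every $\tau<0$.
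\end{theorem}

\begin{proof}
Let $k$ be a non-terminal queue with unbounded batches; the queue in (b) is of this kind. By Theorem \ref{thm:local}, $\tilde q^k(t)=q^k(\chi(t))$ for small $t$. Since $r_k'<0$ on $(0,\infty)$, the function $\chi$ is continuously differentiable for $t>0$. Differentiating gives
\begin{align*}
\tilde q^k(t)\,\tilde\Lambda=\chi'(t)\,\tilde q^k(t)\,\Lambda
\end{align*}
for small $t>0$. Thus $\chi'(t)$ is an eigenvalue of $\tilde\Lambda\Lambda^{-1}$. By continuity, it equals a constant $\gamma_k>0$ for these $t$. By analyticity, $q^k(t)(\tilde\Lambda-\gamma_k\Lambda)=0$ for all $t\ge0$.

In case (b), it follows that $\tilde\Lambda=\gamma_k\Lambda$. In case (a), Theorem \ref{thm:local} gives $\tilde P=P$. Cancelling $P-I$ shows that $\tilde\eta_j=\gamma_k\eta_j$ for all $j\in R(k)$, and by connectedness $\tilde\eta_j/\eta_j$ does not depend on $j$. In both cases, we can change the time unit in $\tN$ so that $\tilde\Lambda=\Lambda$. We apply Section \ref{sec:local} to this new pair, which has the same curves $q^i$.

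No curve $\theta^i$ with $i\ne k$ meets $\Gamma=\{\theta^k(t):t>0\}$. Otherwise, $e_k\exp(t\Lambda)$ and $e_i\exp(s\Lambda)$ would be proportional for some $s$ and $t$. Cancelling the common factor would make $q^k(t-s)$ proportional to $e_i$, or $q^i(s-t)$ proportional to $e_k$. Both are impossible, since $q^l_l>0$ for every $l$.

Equation (\ref{eq:lift}) with $B=\Gamma$, Theorem \ref{thm:local}(i) and (T1) now give $\mu_k^\Gamma=c_k\tilde\mu_k^\Gamma$. Since $r_k$ is strictly decreasing, $w=c_k\tilde w$ almost everywhere.
\end{proof}

\subsection{A model of hypnozoite dynamics}

The independence condition in (b) holds for queues in tandem fed at the first queue, with or without losses between stages. Indeed, the vectors $e_1,e_1\Lambda,\dots,e_1\Lambda^{J-1}$ then form a triangular basis.

In the vivax malaria model of \cite{mehra,mt}, the successive hypnozoite compartments and the relapse compartment form such a tandem. It has exponential service times, and receives geometric batches at the rate of infectious bites. Suppose that this rate is bounded, and positive just before the time of observation. By Theorem \ref{thm:history}, the joint distribution of these counts at one instant determines the rates of progression and loss up to the unit of time. It also determines the whole history of the biting rate, up to that unit and a constant factor. This is a structural statement about the model, since liver-stage counts are not observed directly in practice.

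\section{Conclusion}

For the networks of Section \ref{sec:model}, batches of unbounded size with finite moments reverse the classical insensitivity property. When a connected network receives such batches at every queue, Theorem \ref{thm:main} shows that the stationary distribution determines the routing. By Corollaries \ref{cor:cases} and \ref{cor:generic}, it determines the entire network, up to the unit of time, in the feedforward, exponential, analytic and generic cases. Theorem \ref{thm:sharp} shows that neither condition on the batch sizes can be dropped, and Theorem \ref{thm:history} recovers the arrival history, up to scale, under exponential service. We have not decided whether uniqueness can fail for non-analytic service time distributions that satisfy (\ref{eq:tie}), and we have not studied rates of estimation from finite samples.

\end{document}
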